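\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\oS}{\overline{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Feedback Representation in a Linear-Quadratic Stackelberg Game with a Deterministic Leader}
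\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider the linear-quadratic (LQ) Stackelberg differential game of Shi and Wang, in which the follower uses adapted controls and the leader uses deterministic ones. The coefficient matrices are deterministic, and both costs satisfy the standard definiteness conditions. We give a short proof of their feedback representation of the open-loop equilibrium, with some misprints corrected. A Lyapunov equation gives the cost of the fluctuations of the state, and this turns the leader's problem into a deterministic one. An integration by parts and a change of variable then identify the leader's optimal controls with the solutions of a linear two-point boundary value problem. This identification needs no further invertibility, positivity or monotonicity assumption, and it allows random inhomogeneous terms in the state equation. There is exactly one equilibrium if and only if the quadratic part of the leader's cost is positive on nonzero controls. This holds when the leader's cost has no state-control cross term, as in a pension fund model. An example shows that with a cross term, both existence and uniqueness can fail.

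\section{Introduction}

\subsection{Basic Notations}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented natural filtration $\{\cF_t\}$. We write $L^p$ for the Lebesgue spaces of deterministic functions on $[0,T]$. The spaces $L^2_\cF$, $L^2_\cF(\Omega;L^1)$ and $L^2_\cF(\Omega;C)$ consist of the progressively measurable processes $f$, continuous in the third case, for which
\[
\E\int_0^T|f|^2dt,\qquad \E\Big(\int_0^T|f|dt\Big)^2,\qquad \E\sup_{t\le T}|f(t)|^2
\]
are respectively finite. The centered part of a process is $f^\circ:=f-\E f$. The relation $R\gg0$ means that $R(t)\ge\delta I$ for some $\delta>0$. Time arguments are omitted, and relations in $t$ hold almost everywhere. Solutions of ordinary differential equations (ODEs) are absolutely continuous.

Diffusion coefficients are stacked. For $z=(z^1,\dots,z^d)\in\R^{nd}$ and an $n\times n$ matrix $P$, we put $z\,dW=\sum_jz^jdW^j$ and $Pz=(Pz^1,\dots,Pz^d)$. Thus $C^\top PC=\sum_j(C^j)^\top PC^j$.

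We use the basic well-posedness of linear forward and backward stochastic differential equations (SDEs and BSDEs). Let $A\in L^1$, $C\in L^2$, $f\in L^2_\cF(\Omega;L^1)$, $\sigma\in L^2_\cF$ and $x_0\in\R^n$, and let $\xi$ be $\cF_T$-measurable and square integrable. Then
\begin{equation}\label{linear}
\begin{aligned}
dx&=(Ax+f)dt+(Cx+\sigma)dW,& x(0)&=x_0,\\
-dy&=(A^\top y+C^\top z+f)dt-z\,dW,& y(T)&=\xi
\end{aligned}
\end{equation}
have unique solutions $x,y\in L^2_\cF(\Omega;C)$, $z\in L^2_\cF$. See \cite[Proposition 2.1]{SY14}; the argument is the same for every $d$. Whenever we apply It\^o's formula to a product of such solutions, the stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality.

\subsection{Motivation}

The following model is taken from Shi and Wang \cite{SW}.

\begin{example}[Pension fund insurance problem]\label{pension}
An employer commits to a deterministic contribution schedule $u_l$. A member of the fund then chooses an adapted contribution $u_f$. The value of the fund obeys
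\[
dF=(\mu F+u_f+u_l-DB)dt+(\overline\sigma F+u_f)dW,\qquad F(0)=f_0,
\]
and player $i\in\{f,l\}$ minimizes
\[
\E\Big\{\int_0^Te^{-\gamma t}\big[(F-ES)^2+(u_i-NC_i)^2\big]dt+e^{-\gamma T}(F(T)-G)^2\Big\}.
\]
All parameters are constants: $DB$ is the benefit outgo, $\gamma$ is a discount rate, and $ES$, $NC_i$, $G$ are targets.
\end{example}

The employer cannot react to the noise, and the employer's cost depends on $F$ only through its mean and variance. This suggests treating the leader's problem as a deterministic one from the start.

\subsection{Problem Formulation}

The state takes values in $\R^n$ and solves
\begin{equation}\label{state}
dx=(Ax+B_fu_f+B_lu_l+b)dt+(Cx+D_fu_f+D_lu_l+\sigma)dW,\qquad x(0)=x_0.
\end{equation}
The follower chooses $u_f\in\cU_f:=L^2_\cF(0,T;\R^{k_f})$ and the leader chooses $u_l\in\cU_l:=L^2(0,T;\R^{k_l})$. For $i=f,l$, the costs are
\begin{align*}
J_i(u_f,u_l)&=\E\Big\{\int_0^T\ell_i(x,u_i)dt+\ip{G_ix(T)+2g_i}{x(T)}\Big\},\\
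\ell_i(x,u)&=\ip{Q_ix}{x}+2\ip{S_ix}{u}+\ip{R_iu}{u}+2\ip{q_i}{x}+2\ip{\rho_i}{u}.
\end{align*}
The following assumptions are in force throughout, for $i=f,l$.

\medskip
\noindent{\bf(A1)}\quad $A\in L^1$; $B_i,C\in L^2$; $D_i\in L^\infty$; $b\in L^2_\cF(\Omega;L^1)$; $\sigma\in L^2_\cF$.

\smallskip
\noindent{\bf(A2)}\quad $Q_i\in L^1$; $S_i,q_i,\rho_l\in L^2$; $R_i\in L^\infty$; $\rho_f\in L^2_\cF$. The terms $G_i,g_i$ are constant, and $Q_i,R_i,G_i$ are symmetric.

\smallskip
\noindent{\bf(S)}\quad $G_i\ge0$, $R_i\gg0$ and $Q_i-S_i^\top R_i^{-1}S_i\ge0$.
\medskip

These are the hypotheses (A1), (A2) and the two standard assumptions of \cite{SW}, except that $D_i\in L^2$ is printed there. Boundedness is needed for \eqref{state} to make sense, since $D_iu\in L^2$ for all $u\in L^2$ only if $D_i\in L^\infty$.

We shall see that the follower has a unique best reply $u_f^*[u]$ to each $u\in\cU_l$. The leader minimizes $\widehat J_l(u):=J_l(u_f^*[u],u)$. If $u^*$ is a minimizer, the pair $(u_f^*[u^*],u^*)$ is an {\it open-loop Stackelberg equilibrium}. By the {\it homogeneous game} we mean the game obtained by setting $x_0,b,\sigma,q_i,\rho_i,g_i$ equal to zero.

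\subsection{Brief Historical Retrospect and Contributions of This Paper}

Existence and uniqueness of open-loop equilibria in deterministic LQ Stackelberg games were studied by Simaan and Cruz \cite{SC73} and by Freiling, Jank and Lee \cite{FJL01}, using convexity in Hilbert space. Yong \cite{Y02} treated the stochastic game with adapted controls, where the leader controls a forward-backward SDE (FBSDE). Hu and Tang \cite{HT19} solved the LQ problem in which a deterministic and a random controller share one cost.

Shi and Wang \cite{SW} introduced the present game. Their main result, Theorem 2.4 of \cite{SW}, gives the leader's optimal control in feedback form and solves the associated mean-field FBSDE. They derive a stochastic optimality system for each player and decouple the leader's system by an ansatz. They then solve the resulting cross-coupled Riccati equations, and apply a monotonicity theorem to the remaining boundary value problem. We know of no other proof.

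The contributions of this paper are as follows.
\begin{itemize}
\item We reduce the leader's problem to a deterministic one before optimizing (Lemma \ref{reduction}). The feedback formula then follows from an integration by parts and a substitution, and solvability becomes a question about a square linear system. When $b,\sigma,\rho_f$ are deterministic, the equilibrium is found and verified without any BSDE.
\item Theorem \ref{main} assumes only (A1), (A2) and (S). Of the additional hypotheses in \cite{SW}, (A3) and (A4) hold automatically. The monotonicity hypothesis, (A5) or (A5)$'$, is replaced by a necessary and sufficient condition.
\item We show that this monotonicity hypothesis is never satisfied under (S) (Remark \ref{empty}), and that (S) alone gives neither existence nor uniqueness (Example \ref{counter}). Our condition covers Example \ref{pension} for all parameter values.
\end{itemize}

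The tools are not new. The splitting into mean and fluctuation is used by Yong \cite{Y13} and in \cite{HT19}, and Sun \cite{S17} reduces a mean-field LQ problem to a classical stochastic one and a deterministic one. A Lyapunov equation followed by a Riccati equation appears in \cite[Section 4.2]{HT19}. In \cite{SW} the same pair emerges on adding the two cross-coupled equations. Our integration by parts is the deterministic version of the duality in \cite[Theorem 2.3]{SW}, and our treatment of the follower is the classical completion of squares. No result of \cite{SW} is used in the proofs.

Section 2 proves the main result and compares it with the statement in \cite{SW}. Section 3 returns to the pension fund, and Section 4 concludes.

\section{Main Result}

All the matrix equations below are instances of one classical lemma; see \cite[Chapter 6]{YZ99} and \cite{SLY16}. We recall the proof in order to cover integrable coefficients and arbitrary $d$.

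\begin{lemma}\label{riccati}
Let $A,B,C,D,Q,S,R,G$ satisfy the conditions imposed on the corresponding matrices in {\rm(A1)}, {\rm(A2)} and {\rm(S)}. Then the equation
\[
\dot P+PA+A^\top P+C^\top PC+Q=L^\top(R+D^\top PD)^{-1}L,\qquad P(T)=G,
\]
where $L:=B^\top P+D^\top PC+S$, has a unique solution $P\ge0$ on $[0,T]$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, we have $R+D^\top PD\gg0$ uniformly on the open set of symmetric matrices $P>-\varepsilon I$. On this set the vector field is locally bounded and locally Lipschitz in $P$, with constants integrable in $t$. So there is a unique maximal solution starting backward from $T$. Let $t$ lie in its interval, and let $dx=(Ax+Bv)ds+(Cx+Dv)dW$ with $x(t)=\xi\in\R^n$. Put $\widehat R=R+D^\top PD$. It\^o's formula for $\ip{Px}{x}$ gives
\begin{multline*}
\E\Big\{\int_t^T\big[\ip{Qx}{x}+2\ip{Sx}{v}+\ip{Rv}{v}\big]ds+\ip{Gx(T)}{x(T)}\Big\}\\
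=\ip{P(t)\xi}{\xi}+\E\int_t^T\big|\widehat R^{1/2}(v+\widehat R^{-1}Lx)\big|^2ds.
\end{multline*}
The choice $v=-\widehat R^{-1}Lx$ shows that $P(t)\ge0$. The choice $v=0$ and Gronwall's inequality bound $P(t)$ from above, uniformly in $t$. Thus $P$ stays in a compact subset of the open set, and it extends to $[0,T]$.
\end{proof}

\subsection{Problem of the Follower}

Let $P_f$ be given by Lemma \ref{riccati} for $(A,B_f,C,D_f,Q_f,S_f,R_f,G_f)$. Put
\[
\tR_f=R_f+D_f^\top P_fD_f,\qquad \Theta=-\tR_f^{-1}(B_f^\top P_f+D_f^\top P_fC+S_f),
\]
and, in the notation of \cite{SW},
\begin{gather*}
\tA=A+B_f\Theta,\qquad \tB=-B_f\tR_f^{-1}B_f^\top,\qquad \tB_l=B_l-B_f\tR_f^{-1}D_f^\top P_fD_l,\\
\tC=C+D_f\Theta,\qquad \tD=-D_f\tR_f^{-1}B_f^\top,\qquad \tD_l=D_l-D_f\tR_f^{-1}D_f^\top P_fD_l,\\
\Gamma=P_fB_l+\tC^\top P_fD_l,\qquad \Lambda=P_fb+\tC^\top P_f\sigma+\Theta^\top\rho_f+q_f.
\end{gather*}
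Then $\tA,\tB\in L^1$, $\Theta,\tB_l,\tC,\tD,\Gamma\in L^2$ and $\tD_l\in L^\infty$. The matrix $\tB$ is symmetric.

Randomness of $b,\sigma,\rho_f$ produces corrections that do not depend on the controls. For $f\in L^2_\cF(\Omega;L^1)$, let $\cN(f)=(\alpha,\beta)$ solve
\begin{equation}\label{N}
-d\alpha=(\tA^\top\alpha+\tC^\top\beta+f^\circ)dt-\beta\,dW,\qquad\alpha(T)=0.
\end{equation}
Set $(\alpha_f,\beta_f)=\cN(\Lambda)$ and
\[
h=B_f^\top\alpha_f+D_f^\top(\beta_f+P_f\sigma)+\rho_f,\qquad
\tb=b-B_f\tR_f^{-1}h,\qquad \ts=\sigma-D_f\tR_f^{-1}h.
\]
{\it If $b,\sigma,\rho_f$ are deterministic, then $\tb^\circ$, $\ts^\circ$ and every $\alpha$ and $\beta$ below are zero.}

\begin{theorem}\label{follower}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(S)}. For each $u\in\cU_l$, the follower has the unique best reply
\begin{equation}\label{uf}
u_f^*[u]=\Theta x-\tR_f^{-1}(B_f^\top\varphi+D_f^\top P_fD_lu+h),
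\end{equation}
where the deterministic function $\varphi$ and the resulting state $x$ solve
\begin{align}
-\dot\varphi&=\tA^\top\varphi+\Gamma u+\E\Lambda,\qquad\varphi(T)=g_f,\label{varphi}\\
dx&=(\tA x+\tB\varphi+\tB_lu+\tb)dt+(\tC x+\tD\varphi+\tD_lu+\ts)dW,\qquad x(0)=x_0.\label{x}
\end{align}
\end{theorem}

\begin{proof}
Put $\Phi=\varphi+\alpha_f$, $b_u=b+B_lu$ and $\sigma_u=\sigma+D_lu$. The bracket in \eqref{uf} equals $w:=B_f^\top\Phi+D_f^\top(\beta_f+P_f\sigma_u)+\rho_f$. Adding the equations of $\varphi$ and $\alpha_f$ gives
\[
-d\Phi=\big[A^\top\Phi+C^\top(\beta_f+P_f\sigma_u)+P_fb_u+q_f+\Theta^\top w\big]dt-\beta_fdW,\qquad\Phi(T)=g_f.
\]
For any $u_f\in\cU_f$, It\^o's formula for $\ip{P_fx+2\Phi}{x}$ along \eqref{state} yields
\begin{align*}
J_f(u_f,u)={}&\E\int_0^T\ip{\tR_f(u_f-\Theta x)+2w}{u_f-\Theta x}dt\\
&+\ip{P_f(0)x_0+2\Phi(0)}{x_0}+\E\int_0^T\big[\ip{P_f\sigma_u+2\beta_f}{\sigma_u}+2\ip{\Phi}{b_u}\big]dt.
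\end{align*}
The second line does not depend on $u_f$. The first integrand is minimal exactly when $u_f-\Theta x=-\tR_f^{-1}w$. This feedback turns \eqref{state} into \eqref{x}, so by \eqref{linear} exactly one admissible control satisfies it.
\end{proof}

\subsection{Problem of the Leader}

By (S) we have $Q_l\ge0$. Lemma \ref{riccati} with $B,D,S$ equal to zero gives a solution $\cP\ge0$ of the Lyapunov equation
\begin{equation}\label{lyap}
\dot\cP+\cP\tA+\tA^\top\cP+\tC^\top\cP\tC+Q_l=0,\qquad\cP(T)=G_l.
\end{equation}
Set $(\alpha_l,\beta_l)=\cN(\cP\tb+\tC^\top\cP\ts)$. For $u\in\cU_l$, the mean $m=\E x$ of the state \eqref{x} solves
\begin{equation}\label{m}
\dot m=\tA m+\tB\varphi+\tB_lu+\E\tb,\qquad m(0)=x_0,
\end{equation}
and the mean of its diffusion coefficient is $\theta:=\tC m+\tD\varphi+\tD_lu+\E\ts$. The next lemma says that the leader faces a deterministic problem with state equations \eqref{varphi} and \eqref{m}.

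\begin{lemma}\label{reduction}
There is a constant $c$ such that $\widehat J_l(u)=\cJ(u)+c$ for all $u\in\cU_l$, where
\[
\cJ(u):=\int_0^T\big[\ell_l(m,u)+\ip{\cP\theta+2\E\beta_l}{\theta}\big]dt+\ip{G_lm(T)+2g_l}{m(T)}.
\]
\end{lemma}

\begin{proof}
Write $x=m+x^\circ$. Since $u$ is deterministic, $\E\ell_l(x,u)=\ell_l(m,u)+\E\ip{Q_lx^\circ}{x^\circ}$, and the terminal cost splits in the same way. Moreover,
\begin{equation}\label{fluct}
dx^\circ=(\tA x^\circ+\tb^\circ)dt+(\tC x^\circ+\theta+\ts^\circ)dW,\qquad x^\circ(0)=0.
\end{equation}
By \eqref{lyap} and \eqref{N}, It\^o's formula for $\ip{\cP x^\circ+2\alpha_l}{x^\circ}$ gives
\begin{align*}
&\E\Big\{\int_0^T\ip{Q_lx^\circ}{x^\circ}dt+\ip{G_lx^\circ(T)}{x^\circ(T)}\Big\}\\
&\quad=\E\int_0^T\big[2\ip{\cP\theta}{\tC x^\circ}+\ip{\cP(\theta+\ts^\circ)+2\beta_l}{\theta+\ts^\circ}+2\ip{\alpha_l}{\tb^\circ}\big]dt\\
&\quad=\int_0^T\ip{\cP\theta+2\E\beta_l}{\theta}dt+\E\int_0^T\big[\ip{\cP\ts^\circ+2\beta_l}{\ts^\circ}+2\ip{\alpha_l}{\tb^\circ}\big]dt.
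\end{align*}
The last step uses that $\theta$ is deterministic while $x^\circ$ and $\ts^\circ$ are centered. The final integral does not depend on $u$.
\end{proof}

Let $\cJ_0(v),m_v,\varphi_v,\theta_v$ denote $\cJ,m,\varphi,\theta$ for the control $v$ in the homogeneous game. Then $\cJ_0$ is the quadratic part of $\cJ$. With $\Delta:=Q_l-S_l^\top R_l^{-1}S_l$,
\begin{equation}\label{J0}
\begin{aligned}
\cJ_0(v)={}&\int_0^T\Big[\big|R_l^{1/2}(v+R_l^{-1}S_lm_v)\big|^2+\ip{\Delta m_v}{m_v}+\ip{\cP\theta_v}{\theta_v}\Big]dt\\
&+\ip{G_lm_v(T)}{m_v(T)}\ \ge\ 0.
\end{aligned}
\end{equation}

We next introduce the equations that occur in the main theorem. Put $\tR_l=R_l+\tD_l^\top\cP\tD_l\gg0$. The weight of $(m,u)$ in $\cJ$ is
\begin{equation}\label{weight}
\begin{pmatrix}Q_l&S_l^\top\\S_l&R_l\end{pmatrix}
+\begin{pmatrix}\tC^\top\\ \tD_l^\top\end{pmatrix}\cP\begin{pmatrix}\tC&\tD_l\end{pmatrix}\ \ge\ 0.
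\end{equation}
Its lower right block is $\tR_l$, and the Schur complement of that block is nonnegative. So Lemma \ref{riccati} applies to this weight with the dynamics $(\tA,\tB_l,0,0)$. It gives a solution $P_l^1\ge0$ of
\begin{equation}\label{P1}
\dot P_l^1+P_l^1\tA+\tA^\top P_l^1+\tC^\top\cP\tC+Q_l=\oS_l^\top\tR_l^{-1}\oS_l,\qquad P_l^1(T)=G_l,
\end{equation}
where $\oS_l:=\tB_l^\top P_l^1+\tD_l^\top\cP\tC+S_l$. We abbreviate
\[
P_l^2=\cP-P_l^1,\quad H=P_l^1\tB+\tC^\top\cP\tD,\quad\kappa=\E(\cP\ts+\beta_l),\quad a=P_l^1\E\tb+\tC^\top\kappa+q_l.
\]
The {\it boundary value problem} for $(m,\lambda,\phi,\varphi)$ is
\begin{equation}\label{bvp}
\left\{
\begin{aligned}
\dot m&=\tA m+\tB\varphi+\tB_lu+\E\tb,&m(0)&=x_0,\\
\dot\lambda&=\tA\lambda+H^\top m+\tB\phi+\tD^\top\big[\cP(\tD\varphi+\tD_lu)+\kappa\big],&\lambda(0)&=0,\\
-\dot\phi&=\tA^\top\phi+H\varphi+\oS_l^\top(u+\tR_l^{-1}\oS_lm)+a,&\phi(T)&=g_l,\\
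-\dot\varphi&=\tA^\top\varphi+\Gamma u+\E\Lambda,&\varphi(T)&=g_f,
\end{aligned}
\right.
\end{equation}
in which $u$ stands for the feedback
\begin{equation}\label{ul}
u=-\tR_l^{-1}\big(\oS_lm+\Gamma^\top\lambda+\tB_l^\top\phi+\tD_l^\top\cP\tD\varphi+\tD_l^\top\kappa+\rho_l\big).
\end{equation}
The {\it optimality system} is the mean-field FBSDE for $u\in\cU_l$ and $(\varphi,x,y,z,p)$ formed by \eqref{varphi}, \eqref{x} and
\begin{align}
-dy&=(\tA^\top y+\tC^\top z+Q_lx+S_l^\top u+q_l)dt-z\,dW,\qquad y(T)=G_lx(T)+g_l,\label{y}\\
dp&=(\tA p+\tB^\top y+\tD^\top z)dt,\qquad p(0)=0,\label{p}\\
0&=R_lu+S_l\E x+\rho_l+\tB_l^\top\E y+\tD_l^\top\E z+\Gamma^\top\E p.\label{stat}
\end{align}

\begin{theorem}\label{main}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(S)}.
\begin{itemize}
\item[\rm(i)] Formula \eqref{ul} is a bijection from the solutions of the boundary value problem onto the optimal controls of the leader.
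\item[\rm(ii)] A control $u$ is optimal if and only if it is part of a solution of the optimality system. That solution is determined by $u$. In terms of the corresponding solution of \eqref{bvp}, it satisfies $\E x=m$, $\E p=\lambda$ and
\begin{equation}\label{yz}
y=P_l^1x+P_l^2(x-\E x)+\phi+\alpha_l^\circ,\qquad z=\cP(\tC x+\tD\varphi+\tD_lu+\ts)+\beta_l.
\end{equation}
\item[\rm(iii)] The boundary value problem has exactly one solution if and only if $\cJ_0(v)>0$ for all nonzero $v\in\cU_l$. In that case the optimality system is uniquely solvable, and \eqref{uf}, \eqref{ul} give the unique open-loop Stackelberg equilibrium. The condition holds if $\ker\Delta(t)\subset\ker S_l(t)$ a.e., in particular if $S_l=0$ or if $\Delta$ is positive definite a.e.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix any $u\in\cU_l$, with its functions $\varphi,m,\theta$, and put
\[
\zeta=\cP\theta+\E\beta_l=\cP(\tC m+\tD\varphi+\tD_lu)+\kappa.
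\]
Define multipliers for \eqref{m} and \eqref{varphi} by solving, in this order,
\begin{align}
-\dot\eta&=\tA^\top\eta+\tC^\top\zeta+Q_lm+S_l^\top u+q_l,&\eta(T)&=G_lm(T)+g_l,\label{eta}\\
\dot\lambda&=\tA\lambda+\tB\eta+\tD^\top\zeta,&\lambda(0)&=0.\label{lambda}
\end{align}
For $v\in\cU_l$, expanding the squares gives
\begin{align*}
\tfrac12\big[\cJ(u+v)-\cJ(u)-\cJ_0(v)\big]={}&\ip{\eta(T)}{m_v(T)}+\int_0^T\big[\ip{Q_lm+S_l^\top u+q_l}{m_v}+\ip{\zeta}{\theta_v}\big]dt\\
&+\int_0^T\ip{R_lu+S_lm+\rho_l}{v}dt.
\end{align*}
The function $\ip{\eta}{m_v}-\ip{\lambda}{\varphi_v}$ vanishes at $0$ and equals $\ip{\eta(T)}{m_v(T)}$ at $T$. Its derivative is
\[
-\ip{Q_lm+S_l^\top u+q_l}{m_v}-\ip{\zeta}{\theta_v}+\ip{\tB_l^\top\eta+\tD_l^\top\zeta+\Gamma^\top\lambda}{v}.
\]
Therefore
\begin{gather*}
\cJ(u+v)=\cJ(u)+2\int_0^T\ip{\cG(u)}{v}dt+\cJ_0(v),\\
\cG(u):=R_lu+S_lm+\rho_l+\tB_l^\top\eta+\tD_l^\top\zeta+\Gamma^\top\lambda\in L^2.
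\end{gather*}
Since $\cJ_0$ is a nonnegative quadratic form, Lemma \ref{reduction} shows that $u$ is optimal if and only if $\cG(u)=0$.

Now substitute $\eta=P_l^1m+\phi$. The equation $\cG(u)=0$ becomes \eqref{ul}, and \eqref{lambda} becomes the second line of \eqref{bvp}. In view of \eqref{m}, equation \eqref{eta} becomes $\phi(T)=g_l$ and
\[
-\dot\phi=\big(\dot P_l^1+P_l^1\tA+\tA^\top P_l^1+\tC^\top\cP\tC+Q_l\big)m+\tA^\top\phi+H\varphi+\oS_l^\top u+a.
\]
By \eqref{P1}, this is the third line of \eqref{bvp}. The substitution is reversible, the right side of \eqref{ul} lies in $L^2$ for continuous $(m,\lambda,\phi,\varphi)$, and $u$ determines these four functions. This proves (i).

(ii) For any $u\in\cU_l$, the equations \eqref{varphi}, \eqref{x}, \eqref{y}, \eqref{p} can be solved one after another, each uniquely. We claim that the solution of \eqref{y} is \eqref{yz}, that is,
\[
y=\eta+\cP x^\circ+\alpha_l^\circ,\qquad z=\zeta+\cP(\tC x^\circ+\ts^\circ)+\beta_l^\circ.
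\]
Indeed, \eqref{lyap}, \eqref{fluct} and \eqref{N} give
\begin{align*}
-d(\cP x^\circ)&=\big[(\tA^\top\cP+\tC^\top\cP\tC+Q_l)x^\circ-\cP\tb^\circ\big]dt-(z-\beta_l)dW,\\
-d\alpha_l^\circ&=\big[\tA^\top\alpha_l^\circ+\tC^\top\beta_l^\circ+\cP\tb^\circ+\tC^\top\cP\ts^\circ\big]dt-\beta_l\,dW.
\end{align*}
Adding these two equations to \eqref{eta} gives \eqref{y}, and the terminal values agree. Thus $\E y=\eta$ and $\E z=\zeta$, and taking expectations in \eqref{p} gives $\E p=\lambda$. So \eqref{stat} is exactly the condition $\cG(u)=0$.

(iii) After \eqref{ul} is inserted, \eqref{bvp} is a linear ODE with integrable coefficients. The map $(\phi(0),\varphi(0))\mapsto(\phi(T),\varphi(T))$ is affine, so the terminal conditions are $2n$ linear equations in $2n$ unknowns. They have exactly one solution if and only if the homogeneous boundary value problem has only the zero solution. That problem belongs to the homogeneous game, whose optimal controls are the zeros of $\cJ_0$. Applying (i) to that game proves the equivalence. The two uniqueness statements follow from (i), (ii) and Theorem \ref{follower}.

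Finally, if $\cJ_0(v)=0$, then \eqref{J0} gives $\Delta m_v=0$ and $v=-R_l^{-1}S_lm_v$. If $\ker\Delta\subset\ker S_l$, it follows that $v=0$.
\end{proof}

\subsection{Comparison with the Theorem of Shi and Wang}

We check that Theorem \ref{main} contains Theorem 2.4 of \cite{SW}. The cross-coupled Riccati equations of \cite{SW} are \eqref{P1} and the difference of \eqref{lyap} and \eqref{P1}, with $\cP$ written as $P_l^1+P_l^2$. Our pair $(P_l^1,P_l^2)$ is therefore their unique solution. Hypotheses (A3) and (A4) of \cite{SW} add to (S) the invertibility of $\tR_l$ and the nonnegativity of the Schur complement in \eqref{weight}. We have seen that both always hold. The closed-loop equations for $x$ and $p$ in \cite{SW} come from inserting \eqref{ul} and \eqref{yz} into \eqref{x} and \eqref{p}.

It remains to consider the monotonicity hypothesis. Form the column vectors $X=(m,\lambda)$ and $Y=(\phi,\varphi)$, and put
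\[
M=\begin{pmatrix}\oS_l&\Gamma^\top\end{pmatrix},\qquad N=\begin{pmatrix}\tB_l^\top&\tD_l^\top\cP\tD\end{pmatrix}.
\]
In the homogeneous game $u=-\tR_l^{-1}(MX+NY)$, and \eqref{bvp} reads
\[
\dot X=\mathbf AX+\mathbf BY,\qquad\dot Y=\mathbf CX-\mathbf A^\top Y,\qquad X(0)=Y(T)=0,
\]
where
\begin{gather*}
\mathbf A=\begin{pmatrix}\tA&0\\H^\top&\tA\end{pmatrix}-N^\top\tR_l^{-1}M,\qquad
\mathbf B=\begin{pmatrix}0&\tB\\ \tB&\tD^\top\cP\tD\end{pmatrix}-N^\top\tR_l^{-1}N,\\
\mathbf C=M^\top\tR_l^{-1}M-\begin{pmatrix}\oS_l^\top\tR_l^{-1}\oS_l&0\\0&0\end{pmatrix}.
\end{gather*}
Each of (A5) and (A5)$'$ in \cite{SW} implies that, for a fixed sign and some $\delta>0$,
\begin{equation}\label{mono}
\pm\big(\ip{\mathbf CX}{X}+\ip{\mathbf BY}{Y}\big)\ge\delta|Y|^2\qquad\text{for all }X,Y\in\R^{2n}.
\end{equation}
Along a homogeneous solution the bracket is the derivative of $\ip{X}{Y}$, so its integral is zero. Hence $Y=0$, and then $X=0$. Thus the boundary value problem is uniquely solvable, and Theorem \ref{main} gives all the conclusions of \cite[Theorem 2.4]{SW}, subject to the following corrections.

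\begin{remark}
In \cite{SW}, the terms $\tA^\top p$ and $\tA^\top\E p$ should read $\tA p$ and $\tA\E p$, as the integration by parts above requires. The leading term $P_l^1\tB_l$ in the coefficient of $\varphi$ in the equation for $\phi$ should read $P_l^1\tB$. The inhomogeneous terms and the vector $Y(T)$ contain slips of sign, transposition or order; their correct form is given by \eqref{bvp} and \eqref{ul}. Finally, the ODEs for $\varphi$ and $\phi$ in \cite{SW} presuppose deterministic $b,\sigma,\rho_f$. The terms supplied by \eqref{N} cover the random data allowed by (A1) and (A2).
\end{remark}

\begin{remark}\label{empty}
Under (S), condition \eqref{mono} never holds. Taking $X=0$ shows that it would make $\mathbf B$ definite. But the first diagonal block of $\mathbf B$ is $-\tB_l\tR_l^{-1}\tB_l^\top\le0$, while the second satisfies
\[
\ip{\mathbf B_{22}\xi}{\xi}=\min_{v\in\R^{k_l}}\big\{\ip{R_lv}{v}+\ip{\cP(\tD\xi+\tD_lv)}{\tD\xi+\tD_lv}\big\}\ge0.
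\]
A different criterion, such as Theorem \ref{main}(iii), is therefore needed in every application.
\end{remark}

The criterion cannot be dropped. The next example also shows that the uniqueness asserted in \cite[Remark 2.7]{SW} needs more than (S).

\begin{example}\label{counter}
Let $n=k_l=2$, $k_f=1$ and $T=3\pi/2$. Consider
\begin{gather*}
dx=\Big[u_l+\begin{pmatrix}1\\0\end{pmatrix}u_f\Big]dt,\qquad x(0)=0,\qquad K=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\\
J_f=\E\Big\{\int_0^Tu_f^2dt+x_1(T)^2\Big\},\qquad J_l=\E\int_0^T|u_l-Kx|^2dt.
\end{gather*}
Then (A1), (A2) and (S) hold. The best reply to $u=(u_1,u_2)$ is the constant $-(1+T)^{-1}\int_0^Tu_1dt$. For $v(t)=(\cos t-1,\sin t)$ this constant is $1$, so $x(t)=(\sin t,1-\cos t)$ and $v=Kx$. By linearity, every multiple of $v$ has cost zero and is optimal. If we add the term $2\int_0^T\ip{v}{u_l}dt$ to $J_l$, then $\widehat J_l(sv)=2s\int_0^T|v|^2dt$ for all $s\in\R$, and no optimal control exists.
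\end{example}

\section{Applications to the Pension Fund Insurance Problem}

Up to additive constants in the costs, Example \ref{pension} is the scalar game with
\begin{gather*}
A=\mu,\quad C=\overline\sigma,\quad B_f=B_l=D_f=1,\quad D_l=\sigma=S_i=0,\quad b=-DB,\\
Q_i=R_i=e^{-\gamma t},\quad q_i=-e^{-\gamma t}ES,\quad\rho_i=-e^{-\gamma t}NC_i,\quad G_i=e^{-\gamma T},\quad g_i=-e^{-\gamma T}G.
\end{gather*}
Assumptions (A1), (A2) and (S) hold, and $S_l=0$. By Theorem \ref{main}(iii), there is a unique equilibrium for all values of the parameters. Here $\tB_l=1$, $\tD_l=0$, $\Gamma=P_f$ and $\oS_l=P_l^1$, so \eqref{ul} and \eqref{uf} become
\[
u_l^*=NC_l-e^{\gamma t}\big(P_l^1\,\E F+P_f\lambda+\phi\big),\qquad
u_f^*=\frac{e^{-\gamma t}NC_f-(1+\overline\sigma)P_fF-\varphi}{e^{-\gamma t}+P_f}.
\]
To compute these controls, one integrates the scalar equations for $P_f$, $\cP$ and $P_l^1$ in turn. The missing initial values $\phi(0)$ and $\varphi(0)$ in \eqref{bvp} then solve a nonsingular $2\times2$ linear system.

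\section{Conclusion}

With deterministic coefficient matrices and the standard assumptions, a deterministic leader solves a deterministic LQ problem, and the noise enters its quadratic part through one Lyapunov equation. The boundary value problem of Shi and Wang is the Lagrange system of that problem after a linear substitution. It is uniquely solvable exactly when the leader's cost is strictly convex. The reduction uses the fact that $\E x$ satisfies a closed equation, and we make no claim about random coefficient matrices.

\end{document}
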